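# Limits and gains of learning-rate schedules for Stochastic Gradient Bandits

Claude

*Autonomous unpublished manuscript*

Research note, January 2027

## Abstract

With a small constant learning rate $\eta$, stochastic gradient bandits have regret asymptotic to $\frac{K-1}{K\eta}\log T$. After tuning, the coefficient is of order $K/\Delta_{\min}$, however poor most arms are. We study how far a deterministic schedule can lower it. For bounded rewards and baselines, and under a mild non-degeneracy condition, every bounded schedule whose inverse has total variation $o(\log T)$ has coefficient at least $\frac{K-1}{\lambda_*}$, where $\lambda_*$ is a Cramér root of the optimal arm. The variation condition is sharp. On instances with two good arms separated by a small gap $\Delta$ and $K-2$ sufficiently poor arms with uniform rewards, a two-valued schedule that is periodic in $\log t$ has coefficient at most $1/\Delta$. When the good arms have rewards $\pm1$, this gains a factor of about $\frac{K-1}{2}$ over all the schedules above.

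## Introduction

This note starts from the exact coefficient $\frac{K-1}{K\eta}$ obtained by Baudry (2026, Lemma 3.1) for stochastic gradient bandits (`SGB`). Every suboptimal arm contributes the same amount to it, while the smallest gap limits $\eta$. The tuned regret therefore scales as $\frac{K-1}{\Delta_{\min}}\log T$, whereas classical algorithms achieve $\sum_{i>1}\frac{\log T}{\Delta_i}$. We ask whether this loss remains when the learning rate follows a deterministic schedule, and we prove two results.

(1) *A lower bound for slowly varying schedules.* For bounded rewards, consider any bounded schedule whose inverse has total variation $o(\log T)$, together with any bounded baseline. Both may be tuned to the instance and the horizon. On every non-degenerate instance, the coefficient is at least $\frac{K-1}{\lambda_*}$ (Theorem 2.1). On a family with small gap $\Delta$, this matches Baudry's upper bound up to a factor $1+O(\Delta)$.

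(2) *A cyclic schedule that removes the factor $K$.* We construct a schedule with two values and $\Theta(\log T)$ switches. Its coefficient is at most $1/\Delta$ on a family with two good arms and $K-2$ very poor ones, provided $\Delta$ is small enough in terms of $K$ (Theorem 3.1). The schedule uses only $K$ and $\Delta$. For good arms with rewards $\pm1$, it is within a factor $2+O(\Delta^2)$ of the Lai–Robbins bound for that family.

The second result is asymptotic, and it requires the losses of the poor arms to be very large compared with the rewards of the good arms. We do not determine the best schedule for a general instance.

The closest lower bounds concern constant rates and particular instances. Baudry et al. (2025, Theorem 3) show that the rate must be $O(1/K)$ to avoid polynomial regret. Lattimore (2026a) proves linear regret for a diffusion model in which the number of arms grows with the horizon. Lattimore (2026b) proposes increasing the rate over time, and Theorem 2.1 limits what a bounded increasing schedule can gain. Cyclic rates are familiar in optimization (Loshchilov and Hutter, 2017; Goujaud et al., 2022), but we know of no earlier regret separation for them in `SGB`.

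Our potential in Section 2 modifies that of Jia and Ouyang (2026), and we borrow their use of $\exp(-\theta_{t,i})$. Treating failure regret separately is due to Baudry et al. (2025). The change of measure follows Lai and Robbins (1985) and Garivier et al. (2019).

Section 1 sets up the model, Section 2 proves the lower bound, and Section 3 analyzes the cyclic schedule.

## 1 SGB with a learning-rate schedule

### 1.1 Algorithm, notation, and assumption

An instance $\nu$ consists of $K\ge2$ reward laws $\nu_i$ with bounded support and means $\mu_1>\mu_2\ge\dots\ge\mu_K$. We write $\Delta_i=\mu_1-\mu_i$, $\Delta_{\min}=\Delta_2$ and $\Delta_{\max}=\Delta_K$. The actions and rewards before round $t$ generate $\mathcal F_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

In round $t$, `SGB` draws $A_t$ from $\pi_{t,i}=e^{\theta_{t,i}}/Z_t$, where $Z_t=\sum_je^{\theta_{t,j}}$. It receives $Y_t$ with conditional law $\nu_{A_t}$ and updates
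$$\theta_{t+1}=\theta_t+\eta_t(Y_t-b_t)(e_{A_t}-\pi_t),\qquad\theta_1=0.\tag{1.1}$$
The rates $\eta_t\in(0,\bar\eta]$ are deterministic. The baseline $b_t$ is a function of the past, and we assume $|Y_t-b_t|\le\bar X$ almost surely. With $\Delta_t^\pi=\sum_i\Delta_i\pi_{t,i}$, the regret is $R_T=\mathbb E\sum_{t\le T}\Delta_t^\pi$. We measure the variation of a schedule by
$$\mathcal V_T=\frac1{\eta_1}+\sum_{t<T}\left|\frac1{\eta_{t+1}}-\frac1{\eta_t}\right|.$$
In particular, $1/\bar\eta\le1/\eta_t\le\mathcal V_T$ for $t\le T$.

For any process, we write $\mathrm dx_t=x_{t+1}-x_t$. The logits sum to zero, so $Z_t\ge K$. For an $\mathcal F_t$-measurable vector $v$, the update gives
$$\begin{aligned}\mathbb E_t[v^\top\mathrm d\theta_t]&=\eta_t\sum_{i<j}\pi_{t,i}\pi_{t,j}(v_i-v_j)(\mu_i-\mu_j),\\ \mathbb E_t[(v^\top\mathrm d\theta_t)^2]&\le\eta_t^2\bar X^2\sum_{i<j}\pi_{t,i}\pi_{t,j}(v_i-v_j)^2.\end{aligned}\tag{1.2}$$
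Thus $\mathbb E_t[\mathrm d\theta_{t,i}]=\eta_t\pi_{t,i}(\Delta_t^\pi-\Delta_i)$. The increments are bounded, so all finite-round expectations below exist.

### 1.2 The coefficient for a constant rate

For comparison, we state the bounded case of Baudry (2026, Lemma 3.1). Our proofs do not use it.

**Theorem 1.1** (Baudry). *If $\eta_t\equiv\eta$ and $\eta K\bar X^2e^{\eta K\bar X}<2\Delta_{\min}$, then $R_T/\log T\to\frac{K-1}{K\eta}$.*

## 2 A lower bound for slowly varying schedules

We call an instance *non-degenerate* if $\nu_1((-\infty,\mu_2))>0$ and at most one arm of mean $\mu_2$ is deterministic. There is then a unique $\lambda_*>0$ with
$$\int e^{-\lambda_*(y-\mu_2)}\,\nu_1(\mathrm dy)=1.$$

**Theorem 2.1** (Regret lower bound). *Fix a non-degenerate instance, the bounds $\bar\eta,\bar X$, and $\delta\in(0,1)$. There is a constant $C$ such that, for every $T\ge1$ and every schedule and baseline as in Section 1.1,*
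$$R_T\ge(1-\delta)\frac{K-1}{\lambda_*}\log T-C\,\mathcal V_T.\tag{2.1}$$

**Short discussion of the result.** The last term is negligible when $\mathcal V_T=o(\log T)$. This covers every schedule with a bounded number of monotone pieces for which $\min_{t\le T}\eta_t\log T\to\infty$. The bound $\bar\eta$ need not be small.

Suppose that arm 1 has rewards $\pm1$ with mean $\Delta$, that arm 2 has mean zero, and that the other means are negative. Then $\lambda_*=\log\frac{1+\Delta}{1-\Delta}$. If all rewards lie in $[-1,1]$, Theorem 1.1 with $b_t=0$ and $\eta K=2\Delta e^{-2\Delta}$ gives the coefficient $\frac{K-1}{2\Delta}e^{2\Delta}$. The two bounds agree up to a factor $1+O(\Delta)$, uniformly in $K$ and in the other gaps.

**Breaking down the argument.** We show that all suboptimal arms incur the same regret, and that this amount depends only on the schedule. We then apply this fact to a second instance, in which arm 1 is suboptimal. The schedule must sample arm 1 enough to distinguish the two instances, so it pays that price on all $K-1$ arms.

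In this section, the positive constants $c,C$ depend only on $\nu,\bar\eta,\bar X,\delta$. Define
$$H_t=1+\sum_{u<t}\eta_u,\qquad\Lambda_T=\sum_{t\le T}\frac{\log(H_{t+1}/H_t)}{\eta_t}.$$

**Lemma 2.2** (Equal shares). *For every instance of Section 1.1, there is a stopping time $\tau$, defined from the logits, such that $\mathbb P(\tau<\infty)\le\delta$ and $\pi_{t,1}\ge c$ for $t<\tau$. Moreover, for every $i>1$ and $T\ge1$,*
$$(1-\delta)\frac{\Lambda_T}K-C\mathcal V_T\le\Delta_i\,\mathbb E\sum_{t\le T,\ t<\tau}\pi_{t,i}\le\frac{\Lambda_T}K+C\mathcal V_T.$$

*Proof of Theorem 2.1.* Summing the lower bounds of Lemma 2.2 gives
$$R_T\ge(1-\delta)(K-1)\frac{\Lambda_T}K-C\mathcal V_T.\tag{2.2}$$
It remains to bound $\Lambda_T$ from below.

**1. An alternative instance.** If an arm of mean $\mu_2$ is deterministic, label it as arm 2. Define $\nu_1'(\mathrm dy)=e^{-\lambda_*(y-\mu_2)}\nu_1(\mathrm dy)$. Then
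$$0<\mathrm{KL}(\nu_1'\|\nu_1)=\lambda_*(\mu_2-\mu_1').$$
For $j>2$ with $\mu_j=\mu_2$, let $\nu_j'$ have density proportional to $e^{-\delta y/K}$ with respect to $\nu_j$. Jensen's inequality gives $0<\mathrm{KL}(\nu_j'\|\nu_j)\le\frac\delta K(\mu_2-\mu_j')$. Keep the other laws unchanged. Arm 2 is the unique optimal arm of $\nu'$.

**2. Change of measure.** Run the same schedule and baseline rule on $\nu'$. The bound $\bar X$ still holds by absolute continuity. Apply Lemma 2.2 to $\nu'$, with arm 2 as the optimal arm, and call its stopping time $\tau'$.

By the chain rule, the relative entropy of the observations in the rounds $t\le T$, $t<\tau'$ is
$$\sum_{j\ne2}\mathrm{KL}(\nu_j'\|\nu_j)\,\mathbb E'\sum_{t\le T,\ t<\tau'}\pi_{t,j}\le(\lambda_*+\delta)\frac{\Lambda_T}K+C\mathcal V_T.$$
These observations determine the event $E=\{\tau'>T\}$, and $\mathbb P'(E)\ge1-\delta$. Data processing yields
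$$(1-\delta)\log\frac1{\mathbb P(E)}-\log2\le(\lambda_*+\delta)\frac{\Lambda_T}K+C\mathcal V_T.$$

**3. Conclusion.** On $E$, we have $\pi_{t,2}\ge c$ for all $t\le T$. Hence $R_T\ge cT\,\mathbb P(E)$. We may assume $R_T<\frac{K-1}{\lambda_*}\log T$, since otherwise (2.1) holds. Then $\log(1/\mathbb P(E))\ge(1-\delta)\log T-C$, and therefore
$$\frac{\Lambda_T}K\ge\frac{(1-\delta)^2}{\lambda_*+\delta}\log T-C\mathcal V_T.$$
Substituting this in (2.2) proves the theorem, since $\delta$ is arbitrary. □

### 2.1 Proof of the equal-shares lemma

For $h>0$ and $\gamma\in(0,1]$, set
$$\varphi(x)=\int_{-\infty}^x\min\{1,e^{\gamma(y+h)}\}\,\mathrm dy,\qquad U_t=\sum_{j>1}\varphi(\theta_{t,j}-\theta_{t,1}).$$
The choice $\varphi(x)=\log(1+Ce^x)$ would give the logarithm of the product form of Jia and Ouyang's potential. Our flatter function allows arbitrary bounded rates. Let $\tau=\inf\{t:U_t>U_1/\delta\}$. The next two lemmas are proved in Section 2.2.

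**Lemma 2.3** (Potential drift). *For suitable $h$ and $\gamma$, depending only on $\nu,\bar\eta,\bar X$,*
$$\mathbb E_t[\mathrm dU_t]\le-\tfrac12\Delta_{\min}\eta_t\pi_{t,1}(1-\pi_{t,1})^2.$$

Ville's inequality now gives $\mathbb P(\tau<\infty)\le\delta$. Since $\varphi(x)\ge\max\{x,0\}$, we have $\pi_{t,1}\ge c$ before $\tau$. Summing the drift gives
$$\mathbb E\sum_{t<\tau}\eta_t(1-\pi_{t,1})^2\le C.\tag{2.3}$$

**Lemma 2.4** (Position of the logits). *For $i>1$, let $D_{t,i}=-\theta_{t,i}-\frac1K\log H_t$. Then $\mathbb E|D_{t\wedge\tau,i}|\le C$ for all $t$.*

*Proof of Lemma 2.2.* Let $m_t=\mathbb E[D_{t\wedge\tau,i}]$, so that $m_1=0$. By (1.2),
$$\frac{m_{t+1}-m_t}{\eta_t}=\mathbb E\big[\pi_{t,i}(\Delta_i-\Delta_t^\pi);\,t<\tau\big]-\mathbb P(\tau>t)\frac{\log(H_{t+1}/H_t)}{K\eta_t}.$$
Sum over $t\le T$. By Lemma 2.4 and summation by parts, the sum of the left sides is at most $C\mathcal V_T$ in absolute value. Since $\pi_{t,i}\Delta_t^\pi\le\Delta_{\max}(1-\pi_{t,1})^2$ and $1\le\eta_t\mathcal V_T$, (2.3) bounds the contribution of $\Delta_t^\pi$ by $C\mathcal V_T$. Finally, $1-\delta\le\mathbb P(\tau>t)\le1$. □

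### 2.2 Supporting results

*Proof of Lemma 2.3.* We drop the time index. Put $x_j=\theta_j-\theta_1$, $q_j=\varphi'(x_j)$ and $Q=\sum_{j>1}q_j$. Each $x_j$ changes by at most $d=2\bar\eta\bar X$ in one round. Take $h\ge d$. Since $\varphi''=\gamma\varphi'\mathbf 1_{(-\infty,-h)}$ almost everywhere,
$$\varphi(x+z)\le\varphi(x)+\varphi'(x)z+\tfrac12\gamma e^d\varphi'(x)z^2\mathbf 1\{x\le0\}\qquad(|z|\le d).$$

For the first-order term, apply (1.2) to $v=(-Q,q_2,\dots,q_K)$. The pairs containing arm 1 contribute at most $-\eta\Delta_{\min}Q\pi_1(1-\pi_1)$. If $i,j>1$ and $q_i>q_j$, then $q_j<1$, so $\pi_j\le e^{-h}\pi_1$. The remaining pairs therefore contribute at most $\eta K\Delta_{\max}e^{-h}Q\pi_1(1-\pi_1)$.

If $x_j\le0$, then $\pi_j(1-\pi_j)\le\pi_1(1-\pi_1)$, so $\mathbb E_t[(\mathrm dx_j)^2]\le4\eta^2\bar X^2\pi_1(1-\pi_1)$. The second-order term is thus at most $2\gamma e^d\bar\eta\bar X^2\,\eta Q\pi_1(1-\pi_1)$.

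Choose $h$ large and $\gamma$ small so that the two positive terms together are at most half the size of the negative one. Finally, $q_j\ge\pi_j^\gamma\ge\pi_j$, so $Q\ge1-\pi_1$. □

*Proof of Lemma 2.4.* Let $G_t=H_t\exp(-\frac K{K-1}\theta_{t,1})$. The ratio $G_t/H_t$ is the geometric mean of the numbers $\pi_{t,j}/\pi_{t,1}$, $j>1$. Hence $\pi_{t,1}(1-\pi_{t,1})\ge cG_t/H_t$ for $t<\tau$.

For a small fixed $\alpha\in(0,1]$, Taylor's formula and (1.2) give
$$\mathbb E_t\exp\Big(-\frac{\alpha K}{K-1}\mathrm d\theta_{t,1}\Big)\le1-c\eta_t\pi_{t,1}(1-\pi_{t,1}).$$
Also $(H_{t+1}/H_t)^{\alpha+1/K}\le1+C\eta_t/H_t$. Before $\tau$, we therefore have
$$\mathbb E_t\big[\mathrm d(H_t^{1/K}G_t^\alpha)\big]\le\eta_tH_t^{1/K-1}\big(CG_t^\alpha-cG_t^{1+\alpha}\big).$$
Similarly, for $i>1$,
$$\mathbb E_t\big[\mathrm d(e^{-\theta_{t,i}})\big]\le\frac{C\eta_t}{Z_t}\le C\eta_te^{-\theta_{t,1}}=C\eta_tH_t^{1/K-1}G_t^{1-1/K}.$$
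Set $\Xi_t=G_t^\alpha+\sum_{i>1}e^{D_{t,i}}$ and add these inequalities. The highest power of $G_t$ has a negative coefficient. The drift of $H_t^{1/K}\Xi_t$ before $\tau$ is thus at most $C\eta_tH_t^{1/K-1}\le C\,\mathrm d(H_t^{1/K})$. It follows that
$$\mathbb E\big[H_{t\wedge\tau}^{1/K}\,\Xi_{t\wedge\tau}\big]\le CH_t^{1/K}.\tag{2.4}$$

The identity $\sum_{i>1}D_{t,i}=-\frac{K-1}K\log G_t$ implies $\Xi_t\ge1$ and $\max_i|D_{t,i}|\le C\log\Xi_t$. By (2.4), $\mathbb E[\log\Xi_t;\,t<\tau]\le C$.

It remains to treat the event $\{\tau\le t\}$. Since $U_\tau>U_1$, some $j>1$ satisfies
$$0<\theta_{\tau,j}-\theta_{\tau,1}=-\log H_\tau-D_{\tau,j}-\sum_{i>1}D_{\tau,i}.$$
Hence $\Xi_\tau\ge H_\tau^c$. Let $E_k=\{\tau\le t,\ 2^k\le H_\tau<2^{k+1}\}$. Applying (2.4) at the last round $u\le t$ with $H_u<2^{k+1}$ gives $\mathbb E[\Xi_\tau;E_k]\le C$. On $E_k$, we have $\log\Xi_\tau\le2\Xi_\tau^{1/2}\le2^{1-ck/2}\Xi_\tau$. Summing over $k\ge0$ completes the proof. □

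## 3 A cyclic schedule that removes the factor $K$

Let $K\ge3$. The class $\mathcal C(K,\Delta,M)$ consists of the following instances.

- Arms 1 and 2 have arbitrary laws on $[-1,1]$, with $\mu_1-\mu_2\ge\Delta$.
- Each arm $j\ge3$ has the uniform law on $[-M_j,-M]$, where the numbers $M_j\in[2M,3M]$ are distinct. We call these arms *bad*.

To define the schedule, set
$$\rho=1+\frac1{4K},\qquad f=\frac1{12K},\qquad\lambda=2\Delta(1-\Delta),\qquad\eta_+=\frac\lambda\rho,\qquad\eta_-=\frac fK\,\eta_+.$$
For a period $L>0$ and $n=0,1,\dots$, let
$$\eta_t=\begin{cases}\eta_-&\text{if }nL\le\log t<(n+f)L,\\ \eta_+&\text{if }(n+f)L\le\log t<(n+1)L.\end{cases}\tag{3.1}$$
These two sets of rounds are the *slow phase* and the *fast phase* of *cycle* $n$.

**Theorem 3.1** (Regret of the cyclic schedule). *For every $K\ge3$, there is $\Delta_0>0$ with the following property. For every $\Delta\in(0,\Delta_0]$, there are $L$ and $M_0$ such that `SGB` with $b_t=0$ and the schedule (3.1) satisfies*
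$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\frac1\Delta$$
*on every instance in $\mathcal C(K,\Delta,M)$ with $M\ge M_0$.*

**Short discussion of the result.** Give arms 1 and 2 rewards $\pm1$, with means $\Delta$ and $0$. On this instance, the coefficients of $\log T$ compare as follows.

| Algorithm | Coefficient |
|---|---|
| `SGB` as in Section 1.1, with $\mathcal V_T=o(\log T)$ | at least $(1-O(\Delta^2))\frac{K-1}{2\Delta}$ |
| `SGB` with the schedule (3.1) | at most $\frac1\Delta$ |
| Any algorithm with subpolynomial regret on the class and its relabelings | at least $(1-O(\Delta^2))\frac1{2\Delta}$ |

The last line is the bound of Lai and Robbins (1985). Raising the mean of arm 2 to $2\Delta$ gives a relabeled member of the class, at divergence $\mathrm{kl}=-\frac12\log(1-4\Delta^2)$ per draw. Subpolynomial regret on both instances forces $(1-o(1))\log T/\mathrm{kl}$ expected draws of arm 2.

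The schedule (3.1) has $\mathcal V_T=\Theta(\log T)$. For $K\ge4$, the term $C\mathcal V_T$ in (2.1) therefore cannot be replaced by any sublinear function of $\mathcal V_T$.

**Breaking down the construction.** The following picture is informal. Each suboptimal logit must fall by $\frac1K\log T$, and one unit of descent at rate $\eta$ costs regret $1/\eta$.

The trailing good arm descends in small steps, so a fraction $f$ of its descent takes place in slow phases. These phases supply the samples that correct a wrong leader. A bad arm descends in rare, large jumps. Only a fraction of about $f$ of these jumps occur in slow phases, so a bad arm pays essentially the price of the fast rate.

The main difficulty is that $\eta_+$ is about $K$ times larger than Theorem 1.1 allows. We must therefore control failure over many cycles at once.

**Conventions.** We first choose $\varepsilon$ small in terms of $K$ and set $\Delta_0=\varepsilon^2/2$, so that $\eta_+\le\lambda\le\varepsilon^2$. We then choose $L$ large in terms of $K,\Delta$, and $M_0$ large in terms of $K,\Delta,L$. Finally we fix the instance and let $T$ be large.

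Constants in $O(\cdot)$ depend only on $K$, and not on the choice of $\varepsilon$. The constants $c,C$ depend only on $K,\Delta$. The constants $c_\nu,C_\nu$ may depend on everything except time. We write
$$s=\log T,\qquad J=\frac{\eta_-M}2,\qquad p_t=\sum_{j\ge3}\pi_{t,j}.$$
The proof rests on three lemmas, valid under these choices.

**Lemma 3.2** (Failure bound). *We have $\mathbb E\sum_{t\ge1}(1-\pi_{t,1})^2<\infty$.*

**Lemma 3.3** (Descent of arm 2 in fast phases). *We have*
$$\eta_+\Delta_2\,\mathbb E\sum_{t\le T,\ t\text{ fast}}\pi_{t,2}\ge\frac{1-f}Ks-O(\varepsilon s).$$

**Lemma 3.4** (Bad draws in slow phases). *Let $N$ count the bad draws up to round $T$, and let $N^-$ count those in slow phases. Then $\mathbb E[N^-]\le(f+O(\varepsilon))\mathbb E[N]+C_\nu$.*

*Proof of Theorem 3.1.* Lemma 3.6 below and the bound $|\theta_{T+1,i}|\le C_\nu T$ give $\mathbb E[-\theta_{T+1,i}]\le(\frac1K+2\varepsilon)s+C_\nu$. By (1.2) and Lemma 3.2, every $i>1$ therefore satisfies
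$$\sum_{t\le T}\eta_t\Delta_i\,\mathbb E[\pi_{t,i}]=\mathbb E[-\theta_{T+1,i}]+\mathbb E\sum_{t\le T}\eta_t\pi_{t,i}\Delta_t^\pi\le\Big(\frac1K+3\varepsilon\Big)s.\tag{3.2}$$

**1. Arm 2.** By Lemma 3.3, slow phases contribute at most $(\frac fK+O(\varepsilon))s$ to (3.2) for $i=2$. The regret due to arm 2 is thus at most
$$\frac{f/K+O(\varepsilon)}{\eta_-}\,s+\frac{1/K+3\varepsilon}{\eta_+}\,s=\Big(1+\frac1K+O(\varepsilon)\Big)\frac s{\eta_+}.$$

**2. Bad arms.** By (3.2), their regret in fast phases is at most $(\frac{K-2}K+O(\varepsilon))s/\eta_+$. Lemma 3.4 gives $\mathbb E[N^-]\le\frac32f\,\mathbb E[N-N^-]+C_\nu$. The gaps of the bad arms are within a factor two of each other. Their regret in slow phases is therefore at most $3f$ times their regret in fast phases, plus $C_\nu$.

**3. Total.** Adding these bounds gives
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\frac\rho\lambda\Big(2-\frac3{4K}+O(\varepsilon)\Big)\le\frac{2-\frac1{4K}+O(\varepsilon)}{2\Delta(1-\Delta)}\le\frac1\Delta.\qquad\square$$

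### 3.1 Proof of the failure bound

We first state three estimates, whose proofs are in Section 3.4. Put
$$w_t=\theta_{t,1}-\theta_{t,2},\qquad\beta_t=\theta_{t,1}+\theta_{t,2},\qquad r_t=1-\max_i\pi_{t,i}.$$
The update gives
$$\mathrm d\beta_t=\eta_tY_tp_t\ \text{ if }A_t\le2,\qquad\mathrm d\beta_t=\eta_t|Y_t|(1-p_t)\ \text{ if }A_t\ge3.\tag{3.3}$$
For a stopping time $\sigma$, the *run from $\sigma$* consists of the rounds from $\sigma$ up to and including the first bad draw at or after $\sigma$.

**Lemma 3.5** (Local estimates). *Let $x\ge0$. The following hold conditionally on $\mathcal F_\sigma$, on $\{\sigma<\infty\}$.*

*(a) We have $\mathbb E_t[e^{-\mathrm d\theta_{t,1}}]\le1$. The probability that $\theta_{t,1}\le\theta_{\sigma,1}-x$ for some $t\ge\sigma$ is at most $e^{-\rho x}$.*

*(b) The process $e^{-w_t/2}\mathbf 1\{t\text{ is in the run}\}$, $t\ge\sigma$, is a supermartingale. The expected number of rounds of the run with $|w_t|\le x$ is at most $Ce^x$.*

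*(c) If $\sigma$ starts a slow phase, the probability that $w_t\le w_\sigma-x$ at some round belonging to both that phase and the run is at most $\exp(-\frac{\rho K}{2f}x)$.*

*(d) Let $\xi_t=2\eta_+(\pi_{t,2}\mathbf 1\{A_t=1\}+\pi_{t,1}\mathbf 1\{A_t=2\})$. Then $\mathbb E_t[\xi_t]\le4\eta_+e^{-|w_t|}$. In round $t$, the quantity $\max\{|w_t|,x+1\}$ increases by at most $|\mathrm d\beta_t|+\xi_t\mathbf 1\{|w_t|\ge x\}$.*

We call an event *likely* if its complement has probability at most $C_\nu T^{-2}$.

**Lemma 3.6** (Global estimates). *It is likely that $\sum_{t\le T}r_t\le C_\nu s$ and that, for all $t\le T+1$,*
$$\min_i\theta_{t,i}\ge-\frac{\log t}K-2\varepsilon s,\qquad|w_t|\le\log t+O(\varepsilon s),$$
$$\Big|\beta_t-\frac{K-2}K\log t\Big|=O(\varepsilon s),\qquad p_t\le t^{-1/K}T^{O(\varepsilon)}.$$

We call cycle $n$ *clean* if the following conditions hold.

1. It contains no bad draw.
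2. We have $|w_t|\le(n+2\varepsilon)L$ at the first round of its slow phase, and $|w_t|\le(n+f+2\varepsilon)L$ at the first round of its fast phase.
3. We have $|w_t|\ge(n+f-\varepsilon)L$ at some round of its slow phase, and $|w_t|\ge(n+1-\varepsilon)L$ at some round of its fast phase.

**Lemma 3.7** (Density of clean cycles). *It is likely that, for all integers $0\le n_1\le n_2\le s/L$, at least $\frac2K(n_2-n_1)-O(\varepsilon s/L)$ of the cycles $n\in[n_1,n_2)$ are clean.*

*Proof of Lemma 3.2.* Let $\mathcal G$ be the intersection of the two likely events, and let $\Gamma=\max_{T/2<t\le T}e^{-w_t}$.

**Reduction to a tail bound.** On $\mathcal G$, we have $p_t\le T^{-1/(2K)}$ for $T/2<t\le T$. The most probable arm is then arm 1 or arm 2. In either case, $p_t\le r_t$ and $\pi_{t,2}^2\le r_te^{-w_t}$. Hence, on $\mathcal G$,
$$\sum_{T/2<t\le T}(1-\pi_{t,1})^2\le C_\nu s\big(T^{-1/(2K)}+\Gamma\big),\qquad\Gamma\le T^{1+O(\varepsilon)}.\tag{3.4}$$

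Let $\upsilon_n$ be the first round of the slow phase of cycle $n$ with $w_t\ge nL$. We say that cycle $n$ *rises* if such a round exists. Cycle 0 always rises. Since $\theta_{t,1}=(\beta_t+w_t)/2$, on $\mathcal G$ a rising cycle satisfies
$$\theta_{\upsilon_n,1}\ge\frac{K-1}KnL-O(\varepsilon s).\tag{3.5}$$

If a clean cycle $n$ does not rise, then $w_t\le-(n+f-\varepsilon)L$ at some round of its slow phase. At that round, on $\mathcal G$,
$$\theta_{t,1}\le-\frac{nL}K+O(\varepsilon s).\tag{3.6}$$
Moreover, the event of Lemma 3.5(c) occurs in this phase with $x=(f-3\varepsilon)L$. Call this event $F_n$. Given the history before cycle $n$, its probability is at most $\exp(-\frac{\rho K}2(1-3\varepsilon/f)L)$.

Let $n^*$ be the last clean cycle ending before $T/2$, and let $m\le n^*$ be the last rising cycle up to $n^*$. Lemma 3.7 gives $n^*L\ge s-O(\varepsilon s)$.

**Case $m=n^*$.** If $\Gamma\ge x$, then some $t\in(T/2,T]$ has
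$$\theta_{t,1}\le\frac{K-2}{2K}s-\frac12\log x+O(\varepsilon s).$$
By (3.5), the optimal logit has fallen by at least $\frac12(s+\log x)-O(\varepsilon s)$ since $\upsilon_m$. Lemma 3.5(a) and a union bound over $m$ give probability at most $T^{O(\varepsilon)}(xT)^{-\rho/2}$.

**Case $m<n^*$.** Let $m'$ be the first clean cycle after $m$, and let $I$ be the set of clean cycles in $(m',n^*]$. None of these cycles rises. By (3.5) and (3.6), the optimal logit falls by at least $mL-O(\varepsilon s)$ between $\upsilon_m$ and the end of cycle $m'$. After that, $F_n$ occurs for every $n\in I$. Lemma 3.7 gives
$$|I|\ge\frac{2(s-mL)}{KL}-O(\varepsilon s/L).$$
For fixed $m,m',I$ satisfying this bound, successive conditioning bounds the probability of these falls by
$$\exp\big(-\rho mL-\rho(s-mL)+O(\varepsilon s)\big)=T^{-\rho+O(\varepsilon)}.$$
There are at most $(s/L+1)^22^{s/L}\le T^\varepsilon$ choices of $m,m',I$.

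**Summing the bounds.** For every $x>0$, we have shown that
$$\mathbb P(\mathcal G,\ \Gamma\ge x)\le T^{O(\varepsilon)}\big((xT)^{-\rho/2}+T^{-\rho}\big).$$
Since $\rho<2$, integration over $0<x\le T^{1+O(\varepsilon)}$ gives $\mathbb E[\Gamma;\mathcal G]\le T^{1-\rho+O(\varepsilon)}$. By (3.4) and $\mathbb P(\mathcal G^c)\le C_\nu T^{-2}$,
$$\mathbb E\sum_{T/2<t\le T}(1-\pi_{t,1})^2\le C_\nu T^{-1/(8K)}.$$
Summing over $T=2^k$ proves the lemma. □

### 3.2 Proof of the descent estimate

*Proof of Lemma 3.3.* Fix a cycle $n$ with $(n+1)L\le s$. Starting at the first round of its fast phase, follow $w_t$ along the run, and freeze it just before the update caused by a bad draw. Stop when this frozen process reaches $(n+1-\varepsilon)L$ or the phase ends. Let $g_n$ be its total change.

The update gives
$$\mathbb E_t[\mathrm dw_t;A_t\le2]=\eta_t\big(2\Delta_2\pi_{t,1}\pi_{t,2}+p_t(\pi_{t,1}\mu_1-\pi_{t,2}\mu_2)\big)\le\eta_t(2\Delta_2\pi_{t,2}+p_t).$$
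Consequently,
$$\sum_n\mathbb E[g_n]\le\eta_+\,\mathbb E\sum_{t\le T,\ t\text{ fast}}(2\Delta_2\pi_{t,2}+p_t).$$
The bad arms have gaps at least $M$, so (3.2) bounds the contribution of $p_t$ by $O(s/M)\le\varepsilon s$.

Lemma 3.5(b) gives $\mathbb P(g_n\le-x)\le e^{-x/2}$, so the negative part of $g_n$ has mean at most 2. If the cycle is clean and $w_t\ge0$ throughout it, then $g_n\ge(1-f-3\varepsilon)L$. By Lemma 3.2, the expected number of rounds with $w_t<0$ is finite. Lemma 3.7 now gives
$$\sum_n\mathbb E[g_n]\ge(1-f-3\varepsilon)\Big(\frac{2s}K-O(\varepsilon s)\Big)-\frac{2s}L\ge\frac{2(1-f)}Ks-O(\varepsilon s).$$
Comparing the two bounds proves the lemma. □

### 3.3 Proof of the bound on bad draws

*Proof of Lemma 3.4.* Define
$$z_t=\min_{j\ge3}(\theta_{t,1}+\theta_{t,2}-2\theta_{t,j}),\qquad\ell_t=\max\Big\{z_t,\frac{z_t+w_t}2\Big\}.$$
Note that $(z_t+w_t)/2=\min_{j\ge3}(\theta_{t,1}-\theta_{t,j})$. Comparing each sum in the softmax with its largest term gives
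$$K^{-1}\min\{1,e^{-(z_t+|w_t|)/2}\}\le p_t\le Ke^{-(z_t+|w_t|)/2}.\tag{3.7}$$
We show that $\ell_t$ predicts the logarithm of the time of the next bad draw. We then show that a bad reward makes this prediction nearly uniform modulo $L$.

**1. Predicting the next bad draw.** Consider a run from $\sigma$ with $w_\sigma\ge0$ and $\ell_\sigma\ge\log\sigma-1$. Let $\sigma'\le\infty$ be its last round. Conditionally on $\mathcal F_\sigma$, we claim that
$$\mathbb P\big(|\log\sigma'-\ell_\sigma|>\varepsilon L\big)=O(\varepsilon).\tag{3.8}$$
Let $Q$ be the sum of $p_t$ over the run. Then $\mathbb E[Q]=\mathbb P(\sigma'<\infty)\le1$. Along the run, $|z_t-z_\sigma|\le3\eta_+Q$. This is at most one outside an event of probability $3\eta_+$. Put $t^\pm=\exp(\ell_\sigma\pm\varepsilon L)$.

The two statements of Lemma 3.5(b) give
$$\mathbb E\sum_{t\le t^-,\ t\text{ in the run}}e^{-|w_t|/2}\le\min\big\{t^-e^{-w_\sigma/2},\ C\sqrt{t^-}\big\}.$$
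For the second bound, split the range $|w_t|\le\log t^-$ into unit intervals, and bound every other term by $(t^-)^{-1/2}$. By (3.7) and the definition of $\ell_\sigma$,
$$\mathbb P(\sigma'\le t^-)\le3\eta_++Ce^{-z_\sigma/2}\min\big\{t^-e^{-w_\sigma/2},\sqrt{t^-}\big\}\le3\eta_++Ce^{-\varepsilon L/2}.$$

Next apply Lemma 3.5(d) with $x=\log t^+$. Along the run and up to $t^+$, the upward increments of $\max\{|w_t|,x+1\}$ have total mean at most $\eta_+\mathbb E[Q]+4\eta_+\le5\eta_+$. Outside an event of probability $8\eta_+$, all these rounds therefore satisfy
$$\frac{z_t+|w_t|}2\le\ell_\sigma+\frac{\varepsilon L}2+\frac32,\qquad\text{so}\qquad p_t\ge ce^{-\ell_\sigma-\varepsilon L/2}.$$
If $\sigma'>t^+$, there are at least $t^+/2$ such rounds, so $Q\ge ce^{\varepsilon L/2}$. Markov's inequality gives $\mathbb P(\sigma'>t^+)\le8\eta_++Ce^{-\varepsilon L/2}$. This proves (3.8) for large $L$.

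**2. Randomizing the phase.** Put $h_t=p_t/\pi_{t,1}$. Call round $t$ *regular* if $\pi_{t,1}\ge\frac34$ and $th_t\le e^J$. Condition on $\mathcal F_t$ and on the draw of a given bad arm in a regular round. Then $y=|Y_t|\ge M$ is uniform on an interval of length at least $M$.

For each $j\ge3$, the updated values of $\theta_1+\theta_2-2\theta_j$ and $\theta_1-\theta_j$ are affine in $y$. Their slopes are at least $\eta_-/4$ and $\eta_-/2$, respectively. In particular, $\ell_{t+1}\ge-\log h_t+J\ge\log t$. Also $w_{t+1}\ge w_t>0$. Thus (3.8) applies with $\sigma=t+1$.

As a function of $y$, the prediction $\ell_{t+1}$ has $O(1)$ affine pieces, each with slope at least $\eta_-/4$. Consider the values of $y$ for which $\ell_{t+1}$ is within $\varepsilon L$ of $\bigcup_n[nL,(n+f)L]$. On a piece of length $l$, they have measure at most $(f+2\varepsilon)l+4L/\eta_-$. Their total probability is at most $f+2\varepsilon+O(L/J)\le f+3\varepsilon$.

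By (3.8), the next bad draw falls in a slow phase with probability at most $f+O(\varepsilon)$. Let $N^{\rm irr}$ count the bad draws in irregular rounds up to $T$. We obtain
$$\mathbb E[N^-]\le1+(f+O(\varepsilon))\mathbb E[N]+\mathbb E[N^{\rm irr}].\tag{3.9}$$

**3. Counting irregular draws.** Let $\Phi_t=\log(1+th_t)$, and suppose $\pi_{t,1}\ge\frac34$. A bad draw multiplies $h_t$ by at most $e^{-J}$. Any other draw multiplies it by at most $\exp(\eta_+p_t-\mathrm d\theta_{t,1})\le2$. Thus $h_{t+1}\le3p_t$, and
$$\mathrm d\Phi_t\le\log(1+th_{t+1})-\log(1+th_t)+3p_t.$$
By Lemma 3.5(a),
$$\mathbb E_t[h_{t+1}/h_t-1;A_t\le2]\le e^{\eta_+p_t}-(1-p_t)\le2p_t.$$
By concavity, draws of arms 1 and 2 therefore contribute at most $2p_t$ to the expected difference of the logarithms. After a bad draw, this difference is nonpositive, and it is at most $1-J$ if $th_t>e^J$. Hence
$$\mathbb E_t[\mathrm d\Phi_t]\le5p_t-(J-1)p_t\mathbf 1\{th_t>e^J\}.$$

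In rounds with $\pi_{t,1}<\frac34$, we have $\mathrm d\Phi_t\le C_\nu$. The expected number of these rounds is finite by Lemma 3.2. Summing the drift and using $\Phi_{T+1}\ge0$ gives
$$\mathbb E[N^{\rm irr}]\le\frac5{J-1}\mathbb E[N]+C_\nu\le\varepsilon\,\mathbb E[N]+C_\nu.$$
Together with (3.9), this proves the lemma. □

### 3.4 Supporting results

*Proof of Lemma 3.5.* We drop the time index. Let $\psi(a)=e^a-1-a$, and put $\chi(a)=a\Delta-\psi(a)$. The ratio $\psi(a)/a$ is strictly increasing, and $\psi(\lambda)/\lambda\le\frac\lambda2(1+\frac\lambda2)\le\Delta$. Thus $\chi(\lambda)\ge0$, and $\chi(a)>0$ for $0<a<\lambda$.

Fix $0<a\le\lambda$. Let $m_1=\int e^{-ay(1-\pi_1)}\nu_1(\mathrm dy)$ and $m_2=\int e^{ay\pi_1}\nu_2(\mathrm dy)$. The inequality $e^{au}\le1+au+u^2\psi(a)$, valid for $|u|\le1$, gives
$$\pi_1m_1+(1-\pi_1)m_2\le1-\chi(a)\pi_1(1-\pi_1).$$
A bad reward $y$ satisfies $e^{ay\pi_1}\le e^{-a\pi_1}\le m_2$. The left side therefore bounds $\mathbb E_t\exp(-a\,\mathrm d\theta_1/\eta)$. Taking $a=\eta$ and $a=\rho\eta$, and applying Ville's inequality, proves (a).

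We have $w/2=\theta_1-\beta/2$, and $|\mathrm d\beta|\le\eta p$ when $A\le2$. Since $m_2\ge e^{-a}$ and $a\le\frac14$,
$$\begin{aligned}\mathbb E_t\big[e^{-a\,\mathrm dw/(2\eta)};A\le2\big]&\le e^{ap/2}\big(1-\chi(a)\pi_1(1-\pi_1)-e^{-a}p\big)\\ &\le1-\chi(a)\pi_1(1-\pi_1)-\frac p2.\end{aligned}$$
Taking $a=\lambda$ in a slow phase proves (c), because $\lambda/\eta_-=\rho K/f$.

For (b), take $a=\eta$. Since $\pi_1\pi_2+p\ge\frac14(1-p)^2e^{-|w|}+p\ge\frac14e^{-|w|}$, the right side is at most $1-ce^{-|w|}$. This gives the supermartingale. For an integer $k$, start it at the first round of the run with $w\in[k,k+1)$. Its value is then at most $e^{-k/2}$. At each round in this interval, it loses at least $ce^{-k/2}e^{-|k|}$ in conditional mean. The expected number of these rounds is thus at most $Ce^{|k|}$, and we sum over $k$.

For (d), we have $|\mathrm dw|=\eta|Y|(2\pi_2+p)$ if $A=1$, and $|\mathrm dw|=\eta|Y|(2\pi_1+p)$ if $A=2$. After a bad draw, $|\mathrm dw|=\eta|Y||\pi_1-\pi_2|$. By (3.3), $|\mathrm dw|\le|\mathrm d\beta|+\xi$ in every case. The claims follow from $\xi\le1$ and $\pi_1\pi_2\le e^{-|w|}$. □

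*Proof of Lemma 3.6.* Let $q=3/\varepsilon$.

**Lower bound on the logits.** Put $S_t=1+\sum_{u<t}1/Z_u$, $x_t=e^{-\theta_{t,i}}/S_t$ and $v_t=1/(Z_tS_t)$. Since $\mathbb E_t[e^{-q\,\mathrm d\theta_{t,i}}]\le1+C_\nu\pi_{t,i}$ and $x_t\pi_{t,i}=v_t$,
$$\mathbb E_t[x_{t+1}^q]\le\frac{x_t^q+C_\nu v_tx_t^{q-1}}{1+v_t}\le x_t^q+C_\nu^q.$$
Apply Ville's inequality to $x_t^q+C_\nu^q(T+1-t)$. It is likely that $e^{-\theta_{t,i}}\le T^\varepsilon S_t$ for all $i$ and all $t\le T+1$. As $S_t\le t$ and the logits sum to zero, this also gives $\max_i|\theta_{T+1,i}|=O(s)$.

The means are distinct, so $\sum_{i<j}\pi_{t,i}\pi_{t,j}(\mu_i-\mu_j)^2\ge c_\nu r_t$. By (1.2) with $v=\mu$, the process $\exp(c_\nu\sum_{u<t}r_u-a\mu^\top\theta_t)$ is a supermartingale for suitably small $a,c_\nu>0$. It is therefore likely that $\sum_{t\le T}r_t\le C_\nu s$.

Now $1/Z_t=(\prod_i\pi_{t,i})^{1/K}\le r_t^{1-1/K}$. Hölder's inequality gives $S_t\le C_\nu s\,t^{1/K}\le T^\varepsilon t^{1/K}$, which proves the lower bound on the logits. Since they sum to zero, we also obtain
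$$\max_i\theta_{t,i}\le\frac{K-1}K\log t+O(\varepsilon s),$$
together with the upper bounds on $|w_t|$ and $\beta_t$.

**Lower bound on $\beta_t$.** Put $a=q\eta_t\le\frac14$. For $M\ge4$, (3.3) gives
$$\mathbb E_t[e^{-q\,\mathrm d\beta_t}]-1\le(1-p_t)(e^{ap_t}-1)-p_t(1-e^{-4a(1-p_t)})\le0.$$
By Ville's inequality and a union bound over starting rounds, it is likely that $\beta_t\ge\beta_u-\varepsilon s$ for all $u\le t\le T+1$. In particular, $\beta_t\ge-\varepsilon s$. This suffices when $\log t\le\kappa\varepsilon s$, where $\kappa$ is a large constant depending on $K$.

For larger $t$, the bound on $\sum r_u$ provides $u\in[t/2,t)$ with $r_u\le T^\varepsilon/t\le\frac12$. At round $u$, every logit except the largest is at most
$$\max_i\theta_{u,i}+\log(2r_u)\le-\frac{\log t}K+O(\varepsilon s).$$
If the largest logit belonged to a bad arm, we would have $\beta_u\le-\frac2K\log t+O(\varepsilon s)<-\varepsilon s$, a contradiction. The display therefore applies to all bad arms. Hence
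$$\beta_t\ge\beta_u-\varepsilon s\ge\frac{K-2}K\log t-O(\varepsilon s).$$

Finally, the bad logits sum to $-\beta_t$. Their lower bounds then force each of them to be at most $-\frac1K\log t+O(\varepsilon s)$. Since $Z_t\ge K$, the bound on $p_t$ follows. □

*Proof of Lemma 3.7.* Let $t_n$ be the first round of cycle $n$, and work on the event of Lemma 3.6. There is a deterministic $n_0=O(\varepsilon s/L)$ such that $p_t\le\frac12$ for $t_{n_0}\le t\le T$. We may assume $n_1\ge n_0$.

**Exceptional cycles.** Let $N_0$ be the number of bad draws in $[t_{n_0},T]$, and let $Q_0$ be the sum of $p_t$ over these rounds. Since $\mathbb E_t[e^{-\mathbf 1\{A_t\ge3\}}]\le e^{-p_t/2}$, it is likely that $Q_0\le2N_0+4s$. By (3.3) and Lemma 3.6, $JN_0-\eta_+Q_0\le2s$. For large $M$, it follows that $N_0\le\varepsilon s/L$ and $Q_0\le5s$.

Put $\xi_t'=\xi_t\mathbf 1\{|w_t|\ge\log t\}$. The variable $\xi_t'/(2\eta_+)$ lies in $[0,1]$ and has conditional mean at most $2/t$. The exponential of the sum of these variables over $t\le T$ has mean at most $e^{4(s+1)}$. It is thus likely that $\sum_{t\le T}\xi_t'\le12\eta_+s$.

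Let $W_n$ be the sum of $|\mathrm d\beta_t|+\xi_t'$ over cycle $n$. Draws of arms 1 and 2 contribute at most $17\varepsilon^2s$ to these sums in total, and bad draws increase $\beta_t$. Lemma 3.6 gives
$$\sum_{n_1\le n<n_2}W_n\le\frac{K-2}K(n_2-n_1)L+O(\varepsilon s).\tag{3.10}$$
Call a cycle *exceptional* if it contains a bad draw or has $W_n>\varepsilon L$. There are $O(\varepsilon s/L)$ exceptional cycles.

**Conditions 1 and 2.** Let $y_n=(|w_{t_n}|-nL-1)_+$. Lemma 3.5(d), with $x=(n+1)L$, gives the queueing recursion
$$y_{n+1}\le(y_n-L)_++W_n.$$
Call cycle $n$ *busy* if $y_n\ge L$. Sum the recursion, using (3.10) and $y_{n_1}=O(\varepsilon s)$. At most $\frac{K-2}K(n_2-n_1)+O(\varepsilon s/L)$ cycles in $[n_1,n_2)$ are busy.

Every maximal stretch of busy cycles in this range starts at $n_1$ or follows an exceptional cycle. Every cycle $n>n_1$ with $\varepsilon L<y_n<L$ follows an exceptional cycle or the end of a busy stretch. There are therefore $O(\varepsilon s/L)$ cycles of this last kind.

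This leaves at least $\frac2K(n_2-n_1)-O(\varepsilon s/L)$ cycles that are not exceptional and have $y_n\le\varepsilon L$. They satisfy condition 1 and the first part of condition 2. The second part follows from Lemma 3.5(d) with $x=(n+f)L$, because $W_n\le\varepsilon L$.

**Condition 3.** Say that a cycle *stalls* if it satisfies condition 1 but not condition 3. For large $L$, a phase ending at logarithmic time $x$ has at least $e^x/2$ rounds. Split it into blocks of $\lceil2Ce^{x-\varepsilon L}\rceil$ rounds.

By Lemma 3.5(b) and Markov's inequality, each block has conditional probability at most $\frac12$ of containing no bad draw and no round with $|w_t|\ge x-\varepsilon L$. A cycle thus stalls with conditional probability at most $4\cdot2^{-ce^{\varepsilon L}}\le e^{-3L/\varepsilon}$.

A union bound over sets of cycles shows that the probability of at least $\varepsilon s/L$ stalls is at most $2^{s/L}e^{-3s}\le T^{-2}$. Removing the stalled cycles completes the proof. □
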